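# Supervision Complexity Measures the Area of the Decision Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

The *supervision complexity* $\boldsymbol Y^\top K^{-1}\boldsymbol Y$ controls generalization bounds for distilled students. We ask which property of a classifier it measures. For ReLU neural tangent kernels and Laplace kernels, on a data manifold of any dimension $d\ge2$, we prove that the supervision complexity per example of hard labels converges to the density-weighted *area of the decision boundary*, times a constant given in closed form. We then find the asymptotics for soft labels along every sequence of temperatures tending to zero. Temperature discounts each piece of the boundary through a single decreasing function that depends only on $d$. As a consequence, the supervision complexity bound for an interpolating student approaches the teacher's risk exactly when the temperature is much larger than $n^{-1/d}$. We also derive the best sample-dependent temperature in this regime and a limit law for noisy labels.

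## 1 Introduction

In knowledge distillation (KD), a student model is trained on the temperature-softened predictions of a teacher (Hinton et al., 2015). Harutyunyan et al. (2023) study its benefit through the supervision complexity $\boldsymbol Y^\top K^{-1}\boldsymbol Y$, where $\boldsymbol Y$ lists the targets and $K$ is the student's neural tangent kernel (NTK) matrix. They bound the student's risk in terms of this quantity. They also measure it for random labels, dataset labels, and teachers at various temperatures and stages of training.

These measurements raise questions that the bound does not answer:

— *What makes one labeling more complex than another?* Hard labels are discontinuous, so they lie outside the student's reproducing kernel Hilbert space (RKHS). Their complexity diverges with the sample size, and the RKHS norm cannot rank them.

— *Does a higher temperature lower the complexity?* On a fixed sample it need not. Take two inputs with $K_{11}=K_{22}=1$, $K_{12}=c\in(1/2,1)$, and logits $g_1\gg g_2>0$. Heating moves the targets from about $(1,1)$ to about $(1,0)$. This raises the complexity from $2/(1+c)$ to $1/(1-c^2)$.

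— *How soft is soft enough?* A confident teacher can be as complex as the dataset labels. It is unclear where this stops being true.

This paper answers these questions in the large-sample limit. For hard labels we prove (§2, Thm. 1) that

$$
\frac{\boldsymbol Y^\top K^{-1}\boldsymbol Y}{n}\ \longrightarrow\ \frac{c_d}{a}\int_\Gamma p\,dS,
\qquad c_d=\frac{2\,\Gamma(d/2)}{\sqrt\pi\;\Gamma((d+1)/2)} .
\tag{1}
$$

Here the integral is over the decision boundary, $p$ is the input density, and $a$ is the slope of the kernel at the diagonal. The constant is explicit even though $K^{-1}$ is the inverse of a large, ill-conditioned random matrix. Extending (1) to soft labels (§3, Thm. 4) has three consequences for distillation:

— *Temperature acts monotonically in the limit.* It multiplies each piece of the boundary by a decreasing function of one ratio: the width of the teacher's transition layer divided by the local spacing of the sample.

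— *There is a threshold.* Below temperature $n^{-1/d}$, soft labels are as complex as hard ones. Above it, their complexity is of order $\tau^{-d}$.

— *Temperature should vary with the input.* Above the threshold, the best trade-off with the margin loss is obtained at $\tau(x)\propto|\nabla g(x)|\,p(x)^{-1/(d+1)}$, where $g$ is the teacher's logit.

**Problem setting.** Let $M\subset\mathbb R^D$ be a smooth compact submanifold without boundary, of dimension $d\ge2$. Inputs $X_1,\dots,X_n$ are i.i.d. with a continuous density $p>0$ on $M$. Gradients are taken along $M$, and $dS$ denotes $(d-1)$-dimensional Hausdorff measure. Throughout, the student's kernel satisfies the following condition.

**Assumption K.** We have $k(x,x')=\kappa(\|x-x'\|)$, where $\kappa\in C^\infty([0,\operatorname{diam}M])$ and $a:=-\kappa'(0)>0$. Moreover, $\iint k(x,x')\varphi(x)\varphi(x')>0$ for every nonzero $\varphi\in C^\infty(M)$.

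The Laplace kernel $e^{-a\|x-x'\|}$ is an example, and ReLU NTKs are treated in §2.2. Let $\mathcal H$ be the RKHS of $k$. The matrix $K_{ij}=k(X_i,X_j)$ is almost surely invertible, and we write

$$
\mathcal C_n=\boldsymbol Y^\top K^{-1}\boldsymbol Y=\min\{\|f\|_{\mathcal H}^2: f(X_i)=Y_i\text{ for all }i\}.
$$

## 2 Supervision complexity and boundary area

We begin with the targets used without distillation, namely clean and noisy labels. All proofs are in Appendix A.

### 2.1 Limit laws for clean and noisy labels

A set $A\subset M$ has *finite perimeter* if its indicator has bounded variation. Its boundary $\Gamma$ is then understood as the reduced boundary (Ambrosio et al., 2000). This class includes all sets with piecewise smooth boundary.

**Theorem 1.** *Let $A\subset M$ have finite perimeter. Let $Y_i=1$ if $X_i\in A$, and $Y_i=-1$ otherwise. Then (1) holds in probability.*

For example, $c_2=4/\pi$ and $c_3=1$. The limit does not depend on the ambient dimension, on the curvature of the boundary, or on any feature of the kernel other than $a$.

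**Why the constant is explicit.** The proof makes the following picture precise. A random sample resolves each frequency only partially, and we have no formula for the resolved fraction. However, these fractions sum to exactly $n$. The power spectrum of a jump, averaged over directions, decays like $|\xi|^{-d-1}$ with a coefficient proportional to its area. The kernel's spectrum decays at the same rate. Thus all high frequencies cost the same on average, and it does not matter which ones the sample resolves.

Label noise produces a larger order of growth.

**Theorem 2.** *Let $(X_i,Y_i)$ be i.i.d. with $|Y_i|\le1$. There is a constant $b_d\in(0,\infty)$, depending only on $d$, such that in probability*

$$
\frac{\mathcal C_n}{n^{1+1/d}}\longrightarrow\frac{b_d}{a}\int_M\operatorname{Var}(Y\mid X=x)\,p(x)^{1+1/d}\,dx .
$$

Replacing noisy labels by a fixed teacher's hard predictions therefore saves a factor of order $n^{1/d}$, before any softening.

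### 2.2 Extensions: neural students and many classes

For unit vectors at angle $\theta_0$, the infinite-width NTK $\Theta_L$ of a ReLU network with $L$ hidden layers is given by $\Theta_0=\cos\theta_0$ and

$$
\cos\theta_l=\frac{\sin\theta_{l-1}+(\pi-\theta_{l-1})\cos\theta_{l-1}}{\pi},\qquad
\Theta_l=\Big(1-\frac{\theta_{l-1}}\pi\Big)\Theta_{l-1}+\cos\theta_l
$$

(Jacot et al., 2018; Bietti and Bach, 2021).

**Proposition 3.** *Suppose $M$ lies in the unit sphere and contains no antipodal pair. For $L\ge1$, the kernel $\Theta_L$ satisfies Assumption K with $\kappa(0)=L+1$ and $a=L(L+1)/(2\pi)$.*

The condition on $M$ holds for normalized inputs with nonnegative pixels, or with an appended bias coordinate. For hard labels, the trace-adjusted complexity in the generalization bound then satisfies

$$
\frac1n\sqrt{\mathcal C_n\operatorname{Tr}K}\ \longrightarrow\ \Big(\frac{2\pi c_d}{L}\int_\Gamma p\,dS\Big)^{1/2}.
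$$

In this sense, doubling the student's depth is equivalent to halving the area of the boundary. Subtracting a fixed Lipschitz initial prediction from the targets does not change the limit (Appendix A.5).

For several classes $A_1,\dots,A_J$, one-hot labels, and the kernel $k\cdot I_J$, the complexity is a sum over coordinates. Since $\sqrt{\mathcal C_n}$ is a norm in $\boldsymbol Y$ and constants belong to $\mathcal H$, Thm. 1 gives $\mathcal C_n/n\to\frac{c_d}{4a}\sum_j\int_{\Gamma_j}p\,dS$.

## 3 Knowledge distillation: softening the boundary

We now fix a teacher logit $g\in C^\infty(M)$. We assume that $\Gamma=\{g=0\}$ is nonempty and that $\nabla g\ne0$ on $\Gamma$. The targets are those of Harutyunyan et al. (2023):

$$
Y_i=2\operatorname{sigmoid}(g(X_i)/\tau)-1=\tanh\big(g(X_i)/2\tau\big).
$$

### 3.1 Complexity as a function of temperature

Two lengths matter near a boundary point. The targets change sign over a distance $\tau/|\nabla g|$, and neighboring inputs are about $(np)^{-1/d}$ apart. Write $\bar d\xi=d\xi/(2\pi)^d$. Let $\psi(v)=\pi v/\sinh(\pi v)$, the characteristic function of the logistic distribution.

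**Theorem 4.** *There is a nonincreasing function $W_d:(0,\infty)\to[0,1]$, depending only on $d$, with $W_d(0+)=1$ and $\int_{\mathbb R^d}W_d(|\xi|)\,\bar d\xi=1$, for which the following holds. Define*

$$
\Phi_d(t)=\int_{\mathbb R^d}W_d(|\xi|)\,\psi(t|\xi|)^2\,\bar d\xi .
$$

*Then, for every sequence of positive temperatures $\tau_n\to0$,*

$$
\mathcal C_n=(1+o_P(1))\,\frac{c_d\,n}{a}\int_\Gamma p\;\Phi_d\!\Big(\frac{\tau_n(np)^{1/d}}{|\nabla g|}\Big)\,dS .
\tag{2}
$$

We do not have a closed form for $W_d$, but the stated properties determine the shape of $\Phi_d$. It is continuous and strictly decreasing, with $\Phi_d(0)=1$. By a change of variables and monotone convergence, as $t\to\infty$,

$$
t^d\Phi_d(t)\ \uparrow\ \beta_d:=\int_{\mathbb R^d}\psi(|\xi|)^2\,\bar d\xi=\frac{|\mathbb S^{d-1}|\,(d+1)!\,\zeta(d+1)}{(2\pi)^{2d}} .
$$

Both ends of (2) are therefore explicit. The following table collects the regimes.

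| Targets | Leading term of $\mathcal C_n$ |
|---|---|
| Noisy labels | $n^{1+1/d}\,\frac{b_d}{a}\int_M\operatorname{Var}(Y\mid x)\,p^{1+1/d}$ |
| Hard labels, or $\tau\ll n^{-1/d}$ | $n\,\frac{c_d}{a}\int_\Gamma p\,dS$ |
| $\tau=t\,n^{-1/d}$ | $n\,\frac{c_d}{a}\int_\Gamma p\,\Phi_d\big(tp^{1/d}/\lvert\nabla g\rvert\big)\,dS$ |
| $n^{-1/d}\ll\tau\ll1$ | $\tau^{-d}\,\frac{c_d\beta_d}{a}\int_\Gamma\lvert\nabla g\rvert^d\,dS$ |

**Scale versus alignment.** Throughout Thm. 4 we have $\|\boldsymbol Y\|^2/n\to1$. The reduction in complexity is thus due entirely to better alignment with the kernel. This agrees with the finding of Harutyunyan et al. (2023, Fig. 2b) that temperature helps even after the targets are normalized.

**Teacher checkpoints.** Scaling up the logits is equivalent to lowering $\tau$. A teacher that grows more confident about a fixed boundary therefore becomes steadily more complex, until it saturates at the hard-label value. After that, the leading term changes only through the weighted area of its boundary.

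### 3.2 Choosing the temperature

Consider a student that interpolates its targets. Apart from a confidence term, the bound of Harutyunyan et al. (2023, Prop. 5) exceeds the teacher's risk by

$$
B_n(\gamma)=\frac1n\sum_{i=1}^n\Big(1-\frac{|Y_i|}\gamma\Big)_+ +\frac{2\sqrt{\mathcal C_n}+2}{\gamma n}\sqrt{\operatorname{Tr}K},
$$

where $\gamma>0$ is the margin parameter.

**Corollary 5.** *Let $\tau_n\to0$. Then $\inf_\gamma B_n(\gamma)\to0$ in probability if and only if $\tau_nn^{1/d}\to\infty$. For the teacher's hard labels, $\inf_\gamma B_n(\gamma)$ stays bounded away from zero with probability tending to one.*

Softening is thus necessary for this bound to converge, even for a smooth, noiseless teacher. This is a statement about the bound, and it does not say that a hard-label student has large risk.

The same authors ask whether temperature could usefully depend on the sample. Suppose the temperature at $x$ is $\tau_nT(x)$, with $T>0$ smooth. Fix $\gamma\in(0,1]$, and let $\ell_n$ be the expectation of the margin term in $B_n(\gamma)$.

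**Corollary 6.** *Let $n^{-1/d}\ll\tau_n\ll1$ and $m_\gamma=\int_{\mathbb R}(1-|\tanh(r/2)|/\gamma)_+\,dr$. Then $\ell_n^d\,\mathcal C_n$ converges in probability to a limit that is at least*

$$
\frac{c_d\beta_d\,m_\gamma^d}{a}\Big(\int_\Gamma p^{d/(d+1)}\,dS\Big)^{d+1}.
$$

*Equality holds if and only if $T\propto|\nabla g|\,p^{-1/(d+1)}$ on $\Gamma$.*

The optimal rule first converts the logit into a distance from the boundary. It then softens more where data are sparse.

## 4 Related work

**Supervision complexity.** Arora et al. (2019) used $\boldsymbol Y^\top K^{-1}\boldsymbol Y$ in a bound for two-layer networks and showed that it stays bounded for certain smooth targets. Harutyunyan et al. (2023) brought it to distillation. Marreddy and Liu (2026) study label–NTK alignment in connection with optimization speed. For noisy labels, Belkin et al. (2018) show that interpolants have rapidly growing norms. Rakhlin and Zhai (2019) bound Laplace interpolants using bumps at the nearest-neighbor scale, a construction we borrow in Lemma 7. Thm. 2 gives a limit where these works give bounds. The link between ReLU NTKs and Laplace kernels is due to Geifman et al. (2020), Chen and Xu (2021), and Bietti and Bach (2021).

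**Interpolating rough targets.** The ratio $\mathcal C_n/n$ is also the maximum likelihood estimate of the scale of a Gaussian process. Karvonen et al. (2020) give growth rates for continuous Sobolev targets on quasi-uniform designs. The closest exact result we know is that of Naslidnyk et al. (2023), who relate scale estimates for one-dimensional Brownian motion to quadratic variation. There $K^{-1}$ is explicit and tridiagonal. Tomasini et al. (2022) study the test error of Laplace regression near a class boundary. We are not aware of an earlier limit law for the supervision complexity of discontinuous or sharpening targets in dimension $d\ge2$.

**Spectra and perimeter.** Two ideas in our proof have well-known precedents. That the resolved fractions of all modes sum to $n$ is the conservation law of Simon et al. (2023), of which Lemma 8 proves an infinite-volume form. That the spectral tail of an indicator measures area is Porod's law (Porod, 1951); see Galerne (2011) for its covariogram form. Graph cuts with a shrinking bandwidth also converge to weighted perimeters (Narayanan et al., 2006; García Trillos et al., 2017). Those statistics are explicit sums over pairs of points, whereas $\mathcal C_n$ inverts a fixed kernel.

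## 5 Conclusion and future work

For ReLU kernel students, the supervision complexity of a classifier measures the weighted area of its decision boundary. Temperature lowers it by spreading the transition between classes over more than one sample spacing.

Our results concern a fixed kernel, a teacher independent of the sample, and $n\to\infty$ at fixed intrinsic dimension. They give no convergence rate, and we have not tested them on finite networks. Natural next steps are to compute $W_d$, to let $d$ grow with $n$, and to find the corresponding law for the student's actual disagreement with its teacher.

## References

- L. Ambrosio, N. Fusco, D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford, 2000.
- S. Arora, S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.
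- B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.
- M. Belkin, S. Ma, S. Mandal. To understand deep learning we need to understand kernel learning. ICML, 2018.
- A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
- L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR, 2021.
- B. Galerne. Computation of the perimeter of measurable sets via their covariogram. *Image Anal. Stereol.*, 2011.
- N. García Trillos, D. Slepčev, J. von Brecht. Estimating perimeter using graph cuts. *Adv. Appl. Probab.*, 2017.
- A. Geifman et al. On the similarity between the Laplace and neural tangent kernels. NeurIPS, 2020.
- H. Harutyunyan, A. S. Rawat, A. K. Menon, S. Kim, S. Kumar. Supervision complexity and its role in knowledge distillation. arXiv:2301.12245, 2023.
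- G. Hinton, O. Vinyals, J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- T. Karvonen, G. Wynne, F. Tronarp, C. Oates, S. Särkkä. Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions. *SIAM/ASA JUQ*, 2020.
- G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge, 2017.
- R. Marreddy, C. Liu. Label-NTK alignments and a tighter convergence bound in the NTK regime. arXiv:2605.25275, 2026.
- H. Narayanan, M. Belkin, P. Niyogi. On the relation between low density separation, spectral clustering and graph cuts. NeurIPS, 2006.
- M. Naslidnyk, M. Kanagawa, T. Karvonen, M. Mahsereci. Comparing scale parameter estimators for Gaussian process interpolation with the Brownian motion prior. Preprint, 2023.
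- G. Porod. Die Röntgenkleinwinkelstreuung von dichtgepackten kolloiden Systemen. *Kolloid-Z.*, 1951.
- A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. COLT, 2019.
- J. Simon, M. Dickens, D. Karkada, M. DeWeese. The eigenlearning framework. *TMLR*, 2023.
- M. Taylor. *Partial Differential Equations II*. Springer, 2011.
- U. Tomasini, A. Sclocchi, M. Wyart. Failure and success of the spectral bias prediction for Laplace kernel ridge regression. ICML, 2022.

## Appendix A: Proofs

We first compute the expected complexity for a Poisson sample in $\mathbb R^d$ (A.1 and A.2). We then reduce the problem on $M$ to many nearly independent copies of this model (A.3 and A.4).

Write $s=(d+1)/2$ and $\hat F(\xi)=\int F(x)e^{-i\xi\cdot x}dx$. We use the Mecke formula (Last and Penrose, 2017): for a Poisson process $\Pi$ of unit intensity and nonnegative or integrable $h$,

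$$
\mathbb E\sum_{x\in\Pi}h(x,\Pi)=\int\mathbb E\,h(x,\Pi\cup\{x\})\,dx .
$$

### A.1 The Poisson model

For $m>0$, the kernel $k_m(x)=e^{-m|x|}/m$ on $\mathbb R^d$ has Fourier transform

$$
\hat k_m(\xi)=\alpha_d\,(m^2+|\xi|^2)^{-s},\qquad \alpha_d=2^d\pi^{(d-1)/2}\,\Gamma(s).
$$

Its RKHS $\mathcal H_m$ has norm $\|F\|_m^2=\int|\hat F|^2/\hat k_m\,\bar d\xi$. For a locally finite set $\Pi$ and a function $u$ that vanishes at all but finitely many of its points, define

$$
Q_m(u;\Pi)=\min\{\|F\|_m^2:F=u\text{ on }\Pi\}.
$$

This is a quadratic form in $u$, and it is nondecreasing in $m$ and in $\Pi$. Since $k_{\varepsilon m}(x/\varepsilon)=k_m(x)/\varepsilon$,

$$
Q_m(u;\Pi)=\varepsilon^{-1}Q_{\varepsilon m}\big(u(\varepsilon\,\cdot);\Pi/\varepsilon\big).
\tag{3}
$$

The reproducing property gives

$$
|F(x)-F(x')|^2\le2|x-x'|\,\|F\|_m^2 .
\tag{4}
$$

Let $\delta_x=\min\{1,\operatorname{dist}(x,\Pi\setminus\{x\})\}$.

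**Lemma 7.** *For $m\le1$, we have $Q_m(u;\Pi)\le C\sum_{x\in\Pi}u(x)^2/\delta_x$. If $\Pi$ is Poisson of unit intensity, then*

$$
\mathbb E\sum_{x\in\Pi}\frac{u(x)^2}{\delta_x}\le C\|u\|_{L^2}^2,\qquad
\Big\|\sum_{x\in\Pi}\frac{u(x)^2}{\delta_x}\Big\|_{L^{3/2}(\mathbb P)}\le C\big(\|u\|_{L^2}^2+\|u\|_\infty^2\big).
$$

*The constant $C$ depends only on $d$.*

*Proof.* Fix a smooth $\varphi$ supported in the ball of radius $1/4$, with $\varphi(0)=1$. Set $F_x=u(x)\varphi((\cdot-x)/\delta_x)$. These functions have disjoint supports, and $F=\sum F_x$ interpolates $u$. By scaling, $\|F_x\|_{L^2}^2+|F_x|_{\dot H^s}^2\le Cu(x)^2/\delta_x$.

If $s$ is an integer, the squared seminorms add. Otherwise $|F|_{\dot H^s}^2$ is a constant multiple of

$$
\iint\frac{|D^{d/2}F(y)-D^{d/2}F(z)|^2}{|y-z|^{d+1}}\,dy\,dz .
$$

At most two bumps contribute at each pair $(y,z)$, so $|F|_{\dot H^s}^2\le2\sum|F_x|_{\dot H^s}^2$. This proves the first claim.

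For a Poisson process, $\mathbb P(\delta_0\le r)\le Cr^d$. Since $d\ge2$, we have $\mathbb E\,\delta_0^{-7/4}<\infty$, and the Mecke formula gives the bound on the mean.

Put $b=\|u\|_{L^2}^2+\|u\|_\infty^2$ and $Z=\sum u(x)^2$. The $j$th cumulant of $Z$ is $\int u^{2j}\le b^j$, so $\mathbb EZ^{9/2}\le Cb^{9/2}$. Applying Hölder's inequality to the sum and then to the expectation gives

$$
\mathbb E\Big(\sum\frac{u(x)^2}{\delta_x}\Big)^{3/2}
\le\Big(\mathbb E\sum\frac{u(x)^2}{\delta_x^{7/4}}\Big)^{6/7}\big(\mathbb EZ^{9/2}\big)^{1/7}\le Cb^{3/2}.\qquad\square
$$

**Lemma 8.** *Let $\Pi$ be Poisson of unit intensity and let $0<m\le1$. There is a function $q_m$ such that, for all bounded Borel $u$ of compact support,*

$$
\mathbb E\,Q_m(u;\Pi)=\int q_m(|\xi|)\,|\hat u(\xi)|^2\,\bar d\xi .
$$

*It has the following properties.*

1. *$0\le q_m(\rho)\le\min\{C,\ (m^2+\rho^2)^s/\alpha_d\}$.*
2. *$q_m(\rho)/\rho^{d+1}$ is nonincreasing in $\rho$ and nondecreasing in $m$.*
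3. *With $q=\lim_{m\downarrow0}q_m$, the function $W_d(\rho):=\alpha_d\,q(\rho)/\rho^{d+1}$ is nonincreasing and takes values in $[0,1]$. It satisfies $\int W_d(|\xi|)\,\bar d\xi=1$ and $W_d(0+)=1$.*

*Proof.* By Lemma 7, $u\mapsto\mathbb EQ_m(u;\Pi)$ extends to a bounded nonnegative quadratic form on $L^2$. It is invariant under Euclidean motions, so it is given by a bounded radial Fourier multiplier. Property 1 follows because $Q_m(u;\Pi)\le\|u\|_m^2$ for $u\in C_c^\infty$.

*Monotonicity.* Let $b\ge1$. The process $b\Pi$ has intensity at most one, so (3) gives

$$
\mathbb EQ_m(u(b\,\cdot);\Pi)=b\,\mathbb EQ_{m/b}(u;b\Pi)\le b\,\mathbb EQ_m(u;\Pi).
$$

Hence $q_m(b\rho)\le b^{d+1}q_m(\rho)$ for almost every $\rho$. We may therefore choose a right-continuous version of $q_m$ for which $q_m(\rho)/\rho^{d+1}$ is nonincreasing. Monotonicity in $m$ is inherited from $Q_m$. This proves property 2, and shows that $W_d$ is nonincreasing with values in $[0,1]$.

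*Total mass.* For $x\in\Pi$, let $\Lambda_x^\Pi\in\mathcal H_m$ be the function of least norm that equals $1$ at $x$ and $0$ on the rest of $\Pi$. For $u\in C_c^\infty$, the least-norm interpolant is the finite sum $Pu=\sum_xu(x)\Lambda_x^\Pi$. Here $P$ is the orthogonal projection onto the closed span of the kernel sections at $\Pi$, so $Q_m(u;\Pi)=\langle Pu,u\rangle_m$.

By Lemma 7, the mean $\bar\Lambda=\mathbb E\,\Lambda_0^{\Pi\cup\{0\}}$ exists in $\mathcal H_m$. It is even and satisfies $\bar\Lambda(0)=1$. The Mecke formula and stationarity give $\mathbb E\,Pu=u*\bar\Lambda$. Thus the Fourier transform of $\bar\Lambda$ is $q_m\hat k_m$, and Fourier inversion yields

$$
\int q_m(|\xi|)\,\hat k_m(\xi)\,\bar d\xi=\bar\Lambda(0)=1 .
$$

By property 1, the integrand is at most $\min\{1,C|\xi|^{-d-1}\}$. Dominated convergence as $m\downarrow0$ gives $\int W_d\,\bar d\xi=1$.

*Value at zero.* Take $u,\varphi\in C_c^\infty$ with $u\ne0$ and $\int\varphi=0$. Put $I=\alpha_d^{-1}\int|\xi|^{d+1}|\hat u|^2\,\bar d\xi$. Let $\mu$ be the image of $\varphi\,dx$ under the map to the nearest point of $\varepsilon\Pi$. Completing the square gives

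$$
Q_m(u;\varepsilon\Pi)\ge2\int u\,d\mu-\iint k_m(x-y)\,d\mu\,d\mu .
$$

Since $\mu$ has total mass zero,

$$
\lim_{m\downarrow0}Q_m(u;\varepsilon\Pi)\ge2\int u\,d\mu+\iint|x-y|\,d\mu\,d\mu .
$$

The left side is nonnegative. By (3), its mean is $\alpha_d^{-1}\int W_d(\varepsilon|\xi|)|\xi|^{d+1}|\hat u|^2\,\bar d\xi\le W_d(0+)I$. As $\varepsilon\to0$, the right side converges in probability to the same expression with $\varphi\,dx$ in place of $\mu$. Therefore

$$
W_d(0+)\,I\ge2\int u\varphi-\alpha_d\int|\xi|^{-d-1}|\hat\varphi|^2\,\bar d\xi .
$$

The admissible $\hat\varphi$ span a dense subspace of $L^2(|\xi|^{-d-1}d\xi)$, because an element orthogonal to $\xi_1\hat h$ for all $h\in C_c^\infty$ vanishes. The supremum of the right side is thus $I$, and $W_d(0+)=1$. $\square$

### A.2 The spectrum of a decision boundary

Let $U\subset\mathbb R^d$ be a ball and let $\chi\in C_c^\infty(U)$. As a scale $\varepsilon$ tends to zero, consider two kinds of targets on $U$:

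- **(H)** $y=2\cdot\mathbf 1_A-1$, where $A$ has finite perimeter. Put $w=0$.
- **(S)** $y=\tanh(g/2\tau)$, where $g$ is smooth, $\nabla g\ne0$ on $\Gamma=\{g=0\}$, and $\tau/\varepsilon\to t_0\in[0,\infty)$. Put $w=t_0/|\nabla g|$ on $\Gamma$.

Set $u=\chi y$. Let $\nu_\varepsilon$ be the image of the measure $\varepsilon^{-1}|\hat u|^2\,\bar d\xi$ under $\xi\mapsto\varepsilon|\xi|$. Its total mass is $O(1/\varepsilon)$.

**Lemma 9.** *Let $\varphi$ be a Borel function on $(0,\infty)$ that is continuous almost everywhere and satisfies $|\varphi(\rho)|\le C\min\{1,\rho^2\}$. Then $\int\varphi\,d\nu_\varepsilon\to\int\varphi\,d\nu$, where*

$$
\nu(d\rho)=\frac4{\pi\rho^2}\Big(\int_\Gamma\chi^2\,\psi(w\rho)^2\,dS\Big)d\rho .
$$

*Proof.* Let $D_\varepsilon(z)=\varepsilon^{-1}\|u(\cdot+\varepsilon z)-u\|_{L^2}^2$. The functions $u$ are uniformly bounded and have uniformly bounded variation, so $D_\varepsilon(z)\le C|z|$. Write $h_w(r)=\tanh(r/2w)$ and $h_0=\operatorname{sign}$, and let $\mathbf n$ be the unit normal to $\Gamma$. We claim that

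$$
D_\varepsilon(z)\to\int_\Gamma\chi^2\int_{\mathbb R}\big(h_w(r+z\cdot\mathbf n)-h_w(r)\big)^2\,dr\,dS .
\tag{5}
$$

The increment of $\chi$ contributes $O(\varepsilon)$ to the $L^2$ norm and can be ignored.

In case (H), $(y(x+\varepsilon z)-y(x))^2=2|y(x+\varepsilon z)-y(x)|$. The difference quotient of $y$ is an average of translates of the measure $z\cdot Dy$. Its absolute value therefore converges, against compactly supported continuous functions, to $|z\cdot Dy|=2|z\cdot\mathbf n|\,dS$. Indeed, the triangle inequality gives the upper bound and lower semicontinuity gives the lower bound. This proves (5).

In case (S), the contribution from outside a fixed tubular neighborhood of $\Gamma$ is exponentially small. Inside it, write $x=x_0+\varepsilon r\mathbf n(x_0)$. Then $y(x+\varepsilon z)\to h_w(r+z\cdot\mathbf n)$ for almost every $r$. For fixed $z$, the squared increment is at most $Ce^{-c|r|}$. Dominated convergence proves (5).

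The Fourier transform of $h_w'$ is $2\psi(w\,\cdot)$. By Plancherel's theorem, the inner integral in (5) equals

$$
\int_0^\infty2\big(1-\cos(\rho\,z\cdot\mathbf n)\big)\,\frac{4\psi(w\rho)^2}{\pi\rho^2}\,d\rho .
$$

Averaging (5) over $z\sim N(0,2bI)$ now shows that $\int(1-e^{-b\rho^2})\,d\nu_\varepsilon\to\int(1-e^{-b\rho^2})\,d\nu$ for all $b\ge0$.

Subtract the statements for $b+1$ and $b$. The finite measures $(1-e^{-\rho^2})\nu_\varepsilon$ then have convergent Laplace transforms in the variable $\rho^2$, including at $b=0$. Hence they converge weakly. Their limit is absolutely continuous, so the convergence extends to bounded test functions that are continuous almost everywhere. $\square$

**Lemma 10.** *Let $\Pi_n$ be Poisson of intensity $\lambda n$, and let $Q=Q_1(\chi y;\Pi_n)$. The constants $C$ below depend only on $d$.*

*(i) In case (H), or in case (S) with $\tau n^{1/d}\to t<\infty$,*

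$$
\frac{\mathbb EQ}n\to c_d\lambda\int_\Gamma\chi^2\,\Phi_d(w)\,dS,\qquad
\limsup_n\frac{\|Q\|_{L^{3/2}}}n\le C\lambda\int_\Gamma\chi^2\,dS .
$$

*Here $w=0$ in case (H) and $w=t\lambda^{1/d}/|\nabla g|$ in case (S).*

*(ii) Suppose instead that the points carry conditionally independent labels $y\in[-1,1]$, with mean $\bar y(x)$ and variance $\sigma^2(x)$. Then, for a constant $b_d\in(0,\infty)$,*

$$
\frac{\mathbb EQ}{(\lambda n)^{1+1/d}}\to b_d\int\chi^2\sigma^2\,dx,\qquad
\limsup_n\frac{\|Q\|_{L^{3/2}}}{(\lambda n)^{1+1/d}}\le C\int\chi^2\,dx .
$$

*Proof.* Take $\varepsilon=(\lambda n)^{-1/d}$.

(i) By (3) and Lemma 8, $\mathbb EQ=\lambda n\int q_\varepsilon\,d\nu_\varepsilon$. For $\varepsilon\le m\le1$,

$$
q\le q_\varepsilon\le\min\{q_m,\,C\rho^{d+1}\}+C\varepsilon^{d+1}.
$$

By Lemma 8, both $q$ and $\min\{q_m,C\rho^{d+1}\}$ are admissible in Lemma 9. The last term integrates to $O(\varepsilon^d)$. Letting $\varepsilon\to0$ and then $m\to0$ gives $\int q_\varepsilon\,d\nu_\varepsilon\to\int q\,d\nu$. The limit of the mean follows from

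$$
\int_0^\infty q(\rho)\,\frac{4\psi(w\rho)^2}{\pi\rho^2}\,d\rho
=\frac{4(2\pi)^d}{\pi\alpha_d|\mathbb S^{d-1}|}\,\Phi_d(w)=c_d\,\Phi_d(w).
\tag{6}
$$

For the moment bound, let $v=u(\varepsilon\,\cdot)$. Split it as $v_1=v*\varphi$ and $v_2=v-v_1$, where $\varphi\in C_c^\infty$ is a fixed radial probability density. By (3) and Lemma 7,

$$
\varepsilon Q\le2\|v_1\|_\varepsilon^2+C\sum_{x\in\Pi_n/\varepsilon}\frac{v_2(x)^2}{\delta_x}.
$$

Plancherel's theorem and Lemma 9 give

$$
\|v_1\|_\varepsilon^2+\|v_2\|_{L^2}^2
\le C\varepsilon^{1-d}\int\big(\varepsilon^{d+1}+\min\{1,\rho^2\}\big)\,d\nu_\varepsilon
\le\varepsilon^{1-d}\Big(C\int_\Gamma\chi^2\,dS+o(1)\Big).
$$

Also $\|v_2\|_\infty^2=O(1)=o(\varepsilon^{1-d})$. The moment bound of Lemma 7 completes this case.

(ii) Conditional independence and the Mecke formula give

$$
\varepsilon^{d+1}\,\mathbb EQ=\int q_\varepsilon(\varepsilon|\xi|)\,|\widehat{\chi\bar y}|^2\,\bar d\xi
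+\mathbb E\big\|\Lambda_0^{\Pi\cup\{0\}}\big\|_\varepsilon^2\int\chi^2\sigma^2\,dx ,
$$

where $\Pi$ has unit intensity and $\Lambda_0$ is taken in $\mathcal H_\varepsilon$. The first term tends to zero by property 1 of Lemma 8 and dominated convergence. The expectation in the second term decreases to a limit $b_d$. This limit is finite by Lemma 7 and positive by (4). The moment bound follows from (3), Lemma 7, and $|\chi y|\le|\chi|$. $\square$

### A.3 Localizing the kernel

We use three standard facts about classical pseudodifferential operators on a closed manifold (Taylor, 2011, Ch. 7).

- A kernel of the form $h_0(x,x')-h_1(x,x')\|x-x'\|$, with $h_0,h_1$ smooth, defines an operator of order $-(d+1)$ with principal symbol $\alpha_d\,h_1(x,x)\,|\xi|^{-d-1}$. The same holds for the Euclidean distance in a chart, with the symbol computed in that chart.
- A symmetric elliptic operator of order $r$ with no smooth null vector is an isomorphism $H^t\to H^{t-r}$ for every $t$. Its inverse is pseudodifferential, with the reciprocal principal symbol.
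- (Gårding's inequality.) A symmetric operator $B$ of order $2r$ with positive principal symbol satisfies $\langle Bf,f\rangle\ge c\|f\|_{H^r}^2-C\|f\|_{H^{r-1}}^2$.

Splitting a smooth extension of $\kappa$ into even and odd parts puts $k$ in the first form, with $h_1(x,x)=a$. Its integral operator $\mathsf K$ is thus elliptic, with principal symbol $a\alpha_d|\xi|^{-d-1}$. Assumption K makes it positive and invertible. Consequently $\mathcal H=H^s(M)$ with equivalent norms, and $\|f\|_{\mathcal H}^2=\langle\mathsf K^{-1}f,f\rangle$. In particular, $K$ is invertible whenever the inputs are distinct.

For small $r$, cover $M$ by finitely many geodesic balls $U_j$ of radius $r$, centered at the points $x_j$ of a maximal $r/2$-separated set. Each ball meets at most $C_M$ others, with $C_M$ independent of $r$. Choose $\chi_j\in C_c^\infty(U_j)$ with $\sum\chi_j^2=1$. Identify each $U_j$ with a Euclidean ball by normal coordinates.

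Below, $\eta$ denotes positive quantities that tend to zero with $r$, uniformly in $j$. The charts distort lengths, areas and volumes by factors within $1\pm\eta$. Define the bounded operators

$$
J:\mathcal H\to\bigoplus_j\mathcal H_1,\quad Jf=(\chi_jf)_j,
\qquad
G:\bigoplus_j\mathcal H_1\to\mathcal H,\quad GF=\sum_j\chi_jF_j .
$$

They satisfy $GJ=I$.

**Lemma 11.** *There are compact self-adjoint operators $R,R'$ such that*

$$
J^*J\preceq(1+\eta)\,a\,I+R,\qquad G^*G\preceq(1+\eta)\,a^{-1}I+R'.
$$

*Proof.* We have $\|Jf\|^2=\langle Bf,f\rangle_{L^2(M)}$, where $B$ has order $d+1$. Since $\sum\chi_j^2=1$, its principal symbol is within a factor $1\pm\eta$ of $|\xi|^{d+1}/\alpha_d$. After enlarging $\eta$, Gårding's inequality applies to $(1+\eta)a\mathsf K^{-1}-B$ and gives

$$
\|Jf\|^2\le(1+\eta)a\|f\|_{\mathcal H}^2+C_r\|f\|_{H^{s-1}}^2 .
$$

The last term is a compact quadratic form on $\mathcal H$, by Rellich's theorem.

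Next let $f=\mathsf K\varphi$ with $\varphi$ smooth. Then $\langle GF,f\rangle_{\mathcal H}=\int_M(GF)\varphi$. Hence $\|G^*f\|^2=\langle\mathsf K'\varphi,\varphi\rangle$, where $\mathsf K'$ has kernel $\sum_j\chi_j(x)\chi_j(x')e^{-|x-x'|_j}$ and $|\cdot|_j$ is the distance in chart $j$. The principal symbol of $\mathsf K'$ is within a factor $1\pm\eta$ of $\alpha_d|\xi|^{-d-1}$. Gårding's inequality for $(1+\eta)a^{-1}\mathsf K-\mathsf K'$ gives

$$
\|G^*f\|^2\le(1+\eta)a^{-1}\|f\|_{\mathcal H}^2+C_r\|f\|_{H^{s-1}}^2 .
$$

By density, this proves the required bound for $GG^*$. If $G=V|G|$ is the polar decomposition, then $G^*G=V^*GG^*V$, so the bound holds for $G^*G$ too. $\square$

### A.4 Proofs of Theorems 1, 2 and 4

We treat together Thm. 1, Thm. 2, and the case $\tau_nn^{1/d}\to t<\infty$ of Thm. 4. Let $N=n^{1+1/d}$ for Thm. 2, and $N=n$ otherwise. We first send $n\to\infty$ with $r$ fixed, and then send $r\to0$.

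*Step 1: comparison with Poisson samples.* By taking Poisson numbers of terms from the same i.i.d. sequence, construct labeled Poisson processes $\mathcal X^\pm$ of intensities $(1\pm r)np$. With probability tending to one, $\mathcal X^-\subset\{X_1,\dots,X_n\}\subset\mathcal X^+$.

For each $j$ we construct two homogeneous Poisson processes $\Pi_j^\pm$ on $\mathbb R^d$, with intensities $\lambda_j^\pm n$ and $\lambda_j^\pm=(1\pm\eta)p(x_j)$. For $\Pi_j^-$, thin $\mathcal X^-\cap U_j$ and add independent points outside $U_j$. For $\Pi_j^+$, add independent points to $\mathcal X^+\cap U_j$. New points in $U_j$ are labeled by the same rule as the sample, and all auxiliary randomness is independent across $j$. Put $Q_j^\pm=Q_1(\chi_jy;\Pi_j^\pm)$.

*Step 2: upper bound.* Let $F_j$ attain $Q_j^+$, and let $F=(F_j)_j$. Since $\sum\chi_j^2=1$, the function $GF$ interpolates the sample. By Lemma 10, $\|F\|/\sqrt N$ is bounded in probability. By (4), for each fixed $x$,

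$$
|F_j(x)|\le1+\sqrt{2\operatorname{dist}(x,\Pi_j^+)}\;\|F_j\|_{\mathcal H_1}=o_P(\sqrt N).
$$

Kernel sections span a dense subspace, so $\langle F,v\rangle=o_P(\sqrt N)$ for every fixed vector $v$. Approximating $R'$ in norm by finite-rank operators gives $\langle R'F,F\rangle=o_P(N)$. Lemma 11 then yields

$$
a\,\mathcal C_n\le(1+\eta)\sum_jQ_j^++o_P(N).
\tag{7}
$$

*Step 3: lower bound.* Let $f\in\mathcal H$ be the least-norm interpolant of the sample. By (7), $\|f\|_{\mathcal H}/\sqrt N$ is bounded in probability. Also $|f(x)-f(x')|^2\le C\|x-x'\|\,\|f\|_{\mathcal H}^2$, so the argument of Step 2 gives $\langle Rf,f\rangle=o_P(N)$. The function $\chi_jf$, extended by zero, is feasible for $Q_j^-$. Hence

$$
\sum_jQ_j^-\le\|Jf\|^2\le(1+\eta)\,a\,\mathcal C_n+o_P(N).
\tag{8}
$$

*Step 4: concentration.* Divide the balls into $C_M+1$ families, each consisting of disjoint balls. For either sign, the variables $Q_j^\pm$ within a family are independent. Independent centered variables satisfy $\mathbb E|\sum Z_j|^{3/2}\le2\sum\mathbb E|Z_j|^{3/2}$ (von Bahr and Esseen, 1965). Together with Lemma 10, this gives

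$$
\limsup_n\ \mathbb E\Big|\frac1N\sum_j\big(Q_j^\pm-\mathbb EQ_j^\pm\big)\Big|^{3/2}\le C\sum_j\mu_j^{3/2},
$$

with $C$ independent of $r$. Here $\mu_j=\int_\Gamma\chi_j^2\,dS$, or $\mu_j=\int_M\chi_j^2$ for Thm. 2. The sum $\sum\mu_j$ does not depend on $r$. Moreover, $\max_j\mu_j\to0$ as $r\to0$, because the underlying measure is finite and has no atoms. The right side therefore tends to zero.

*Step 5: the means.* Lemma 10 evaluates $\lim_n\sum_j\mathbb EQ_j^\pm/N$. As $r\to0$, by continuity of $p$ and $\Phi_d$, both signs give the same limit. For Theorems 1, 2 and 4 this limit is, respectively,

$$
c_d\int_\Gamma p\,dS,\qquad
b_d\int_M\sigma^2p^{1+1/d},\qquad
c_d\int_\Gamma p\,\Phi_d\Big(\frac{tp^{1/d}}{|\nabla g|}\Big)dS .
$$

Combining this with (7), (8) and Step 4 proves Theorems 1 and 2, and Thm. 4 for finite $t$. The argument applies along any sequence of sample sizes tending to infinity.

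*Step 6: the case $\tau\to0$ with $\tau n^{1/d}\to\infty$.* Since $t^d\Phi_d(t)\to\beta_d$, we must show that

$$
\tau^d\mathcal C_n\to V:=\frac{c_d\beta_d}a\int_\Gamma|\nabla g|^d\,dS .
$$

For the lower bound, fix $t$ and keep only the first $n'=\lfloor(t/\tau)^d\rfloor$ inputs. For large $n$ we have $n'\le n$, and the case already proved gives

$$
\tau^d\mathcal C_n\ge\tau^d\mathcal C_{n'}\to\frac{c_d}a\,t^d\int_\Gamma p\,\Phi_d\Big(\frac{tp^{1/d}}{|\nabla g|}\Big)dS .
$$

The right side tends to $V$ as $t\to\infty$.

For the upper bound, use $\mathcal C_n\le\|y\|_{\mathcal H}^2=\|GJy\|_{\mathcal H}^2$, where $y=\tanh(g/2\tau)$. In chart $j$, take $\varepsilon=\tau$ in Lemma 9, so that

$$
\tau^d\|\chi_jy\|_{\mathcal H_1}^2=\alpha_d^{-1}\int(\tau^2+\rho^2)^s\,d\nu_\tau .
$$

The estimate $|D^{d+1}(\chi_jy)|\le C_r(1+\tau^{-d-1}e^{-|g|/\tau})$ shows that $\int\rho^{2d+2}\,d\nu_\tau=O(1)$. Large $\rho$ therefore contribute uniformly little. The term $\tau^2$ is negligible because $\nu_\tau$ has mass $O(1/\tau)$. Lemma 9 and the calculation in (6) now give

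$$
\tau^d\|\chi_jy\|_{\mathcal H_1}^2\to c_d\beta_d\int_\Gamma\chi_j^2\,|\nabla g|^d\,dS,
$$

computed in the chart. The vector $\tau^{d/2}Jy$ is bounded and tends to zero pointwise, hence weakly. Lemma 11 gives $\limsup\tau^d\mathcal C_n\le(1+\eta)V$, and we let $r\to0$.

Finally, every subsequence has a further subsequence along which $\tau_nn^{1/d}$ converges in $[0,\infty]$. This proves (2) for all $\tau_n\to0$. $\square$

### A.5 Remaining proofs

*Proof of Proposition 3.* Without antipodal pairs, $\theta_0=2\arcsin(\|x-x'\|/2)$ is a smooth function of the distance. The recursion gives $2(1-\cos\theta_l)=\theta_{l-1}^2h(\theta_{l-1})$, where $h$ is analytic and positive on $[0,\pi)$, with $h(0)=1$. Thus $\theta_l$ is smooth in $\theta_0\in[0,\pi)$ and has derivative $1$ at zero. It follows that $\Theta_l(0)=l+1$ and $\Theta_l'(0)=\Theta_{l-1}'(0)-l/\pi$, which gives $\kappa(0)$ and $a$.

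As power series in $t=\langle x,x'\rangle$, both $1-\theta_0/\pi$ and $\cos\theta_1$ have nonnegative coefficients. The latter begins $1/\pi+t/2$ and has second derivative $1/(\pi\sqrt{1-t^2})$. By induction, $\Theta_L$ has nonnegative coefficients, and all its even coefficients are positive. If $\iint\Theta_L\,\varphi\varphi=0$, then $\varphi$ is orthogonal to all even polynomials. These separate the points of $M$, so $\varphi=0$ by the Stone–Weierstrass theorem. $\square$

*Lipschitz initial predictions.* For a fixed Lipschitz target, $D_\varepsilon(z)\le C\varepsilon|z|^2$, so Lemma 9 holds with $\nu=0$. The proof of Lemma 10(i) and Step 2 then give $\mathcal C_n=o_P(n)$. By the triangle inequality for $\sqrt{\mathcal C_n}$, subtracting such a function leaves (1) unchanged.

*Proof of Corollary 5.* Note that $\operatorname{Tr}K=n\kappa(0)$. If $\tau_nn^{1/d}\to\infty$, then $\mathcal C_n=o_P(n)$. The margin term at $\gamma=1$ also vanishes, because $\tau_n\to0$. Hence $B_n(1)\to0$.

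Conversely, considering $\gamma\ge2$ and $\gamma<2$ separately gives

$$
\inf_\gamma B_n(\gamma)\ge\min\Big\{\tfrac12,\ \sqrt{\kappa(0)\,\mathcal C_n/n}\Big\}.
$$

By Theorems 1 and 4, the right side has a positive limit for hard labels, and along any subsequence on which $\tau_nn^{1/d}$ has a finite limit. $\square$

*Proof of Corollary 6.* Let $w=T/|\nabla g|$ on $\Gamma$. Thm. 4 applied to $g/T$ gives $\tau_n^d\,\mathcal C_n\to\frac{c_d\beta_d}a\int_\Gamma w^{-d}\,dS$. In tubular coordinates, dominated convergence gives $\ell_n/\tau_n\to m_\gamma\int_\Gamma pw\,dS$. By Hölder's inequality,

$$
\Big(\int_\Gamma pw\,dS\Big)^d\int_\Gamma w^{-d}\,dS\ \ge\ \Big(\int_\Gamma p^{d/(d+1)}\,dS\Big)^{d+1},
$$

with equality exactly when $pw^{d+1}$ is constant on $\Gamma$. $\square$
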